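\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{\bf Endogenous Nested Information in Multi-level Stochastic Linear-quadratic Stackelberg Games with Proportional Players and Additive Private Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We ask why a leader in a multi-level stochastic linear-quadratic Stackelberg game should know more than his followers. Before the game, $N$ players choose simultaneously, publicly and free of charge which Brownian motions to observe. Suppose that these noises are additive and relevant to the costs, and that the players differ only in a scalar strength, the inverse price of effort. Suppose also that strength does not increase with rank below the top player and, if $N\geq4$, that the top player is at most four times as strong as the next one. We prove that in every pure equilibrium each player observes everything that any lower player observes. This holds in every dimension, on every finite horizon and with time-varying coefficients. For three levels, the condition on the two lower strengths is sharp and additivity cannot be dropped. For identical players an equilibrium exists, the number of observers stays bounded as $N\to\infty$, and every pattern that increases with rank and has a fully informed top player is the unique equilibrium of some game.

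\section{Introduction}

In this paper, the information structure of a multi-level stochastic {\it linear-quadratic} (LQ for short) Stackelberg differential game is chosen by the players. Kang and Shi \cite{KS} study three levels in which each player knows more than the one below. They record who observes which Brownian motion in the adjacency matrix
\begin{equation}\label{KSmatrix}
\mathcal A=\left[\begin{array}{ccc}0&0&1\\0&1&1\\1&1&1\end{array}\right],
\end{equation}
whose rows are the players, from the lowest to the highest. Our question is whether this staircase shape would appear if each player were free to write his own row. We begin with an example.

\begin{example}\label{ex}
(Monitoring shocks in a supply chain) A retailer (Player 1), a distributor (Player 2) and a manufacturer (Player 3) prepare for a selling date $T=1$. Their common stock imbalance satisfies $x(0)=0$ and
\begin{equation*}
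dx=(v_1+v_2+v_3)dt+1_{[0,0.5]}(t)dW_1+1_{[0.6,0.7]}(t)dW_2+1_{[0.75,1]}(t)dW_3,
\end{equation*}
where $v_i$ is the corrective effort of Player $i$. His cost is
\begin{equation*}
J_i=\frac12\mathbb E\Big[\int_0^1v_i(t)^2dt+x(1)^2\Big].
\end{equation*}
Each firm first announces which of the three shocks it will monitor, at no cost. The Stackelberg game is then played with the resulting filtrations.

Monitoring a shock lets a firm correct it. It also lets the firms above shift part of the work onto that firm. We shall see that exactly one of the $512$ adjacency matrices is an equilibrium, namely (\ref{KSmatrix}).
\end{example}

Stochastic LQ Stackelberg games with complete information were studied by Yong \cite{Yong}, and by Li and Yu \cite{LY} for any number of levels. Shi et al.\ \cite{SWX16,SWX17} treated a leader who knows more than the follower, and \cite{SWX20} treated overlapping information. Li et al.\ \cite{LMFZ} considered nested observations, and Zheng and Shi \cite{ZS} a leader who knows less than the follower. Three levels were studied in \cite{KS} and, with incentive strategies, by Xiang and Shi \cite{XS}. In these works the information pattern is part of the data.

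It is well known that ignorance can serve as a commitment (Schelling \cite{Sch}) and that information can hurt a player in a quadratic game (Ba\c sar and Ho \cite{BH}). Varian \cite{Var} showed how a first mover shifts the provision of a public good onto a follower. The mechanism closest to ours is that of Morath \cite{Mor}, where contributors to a public good may refuse free information. Taneva and Wiseman \cite{TW} studied information design when agents can publicly refuse signals. In continuous time, Gu and Zhang \cite{GZ} developed dynamic programming for a single agent who controls a filtration, and D'Auria and Fischer \cite{DF} studied mean field games in which information can be bought. We know of no earlier result that derives an ordering of the players' filtrations from their order of play in a differential game.

Our main result, Theorem \ref{main}, gives such an ordering. If the optional noises are additive, the players are proportional and their strengths are suitably ordered (assumptions (H1) and (H2) below), then every pure equilibrium matrix is a staircase. The difficulty is that the value of a noise is an integral over the spectrum of an operator, with an integrand that changes sign. We compare the integrands of two players up to a positive factor that is {\it constant along the spectrum}, so that the comparison survives integration for all dynamics.

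For identical players under (H1), we find all pure equilibria, and show that a long hierarchy has boundedly many observers although everyone would gain from full information (Theorem \ref{ident}). Every staircase is the unique equilibrium on an open set of games (Theorem \ref{real}). If identical players choose their rows one at a time from the top down, the staircase is reversed (Theorem \ref{seq}). For three levels, Theorems \ref{sharp} and \ref{mult} show that the ordering of the strengths and the additivity of the noise cannot be dropped.

Section 2 states the problem. Section 3 determines the equilibrium information structures, and each theorem there follows its derivation. Section 4 lists some open questions.

\section{Problem formulation}

Fix $T>0$ and $d\geq1$. Let $W_0,W_1,\dots,W_d$ be independent standard Brownian motions with augmented natural filtration $\mathcal F_t$. The noise $W_0$ is public and the others are optional. There are $N$ players, and Player $i$ leads Players $1,\dots,i-1$. An {\it adjacency matrix} $\mathcal A=(a_{ij})\in\{0,1\}^{N\times d}$ gives Player $i$ the augmented filtration $\mathcal G^i_t$ generated by $W_0$ and by the $W_j$ with $a_{ij}=1$. His control set $\mathcal V_i$ consists of the square integrable, $\mathcal G^i_t$-progressively measurable processes with values in $\mathbb R^\ell$.

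The state $x(\cdot)\in\mathbb R^n$ satisfies
\begin{equation}\label{state}
dx=\Big[Ax+\sum_{i=1}^NB_iv_i+b\Big]dt+\sum_{j=0}^d\big[C_jx+\sigma_j\big]dW_j,\qquad x(0)=x_0,
\end{equation}
and Player $i$ has the cost
\begin{equation}\label{cost}
J_i=\frac12\mathbb E\Big\{\int_0^T\big[\langle Q_ix,x\rangle+\langle R_iv_i,v_i\rangle\big]dt+\langle G_ix(T),x(T)\rangle\Big\}.
\end{equation}
The coefficients are deterministic, bounded and measurable in time. The weights are symmetric, with $Q_i,G_i\geq0$ and $R_i$ uniformly positive definite. This is the model of \cite{KS}, with $N$ levels and without linear cost terms.

The game has two stages. In the second stage $\mathcal A$ is known, and the open-loop Stackelberg equilibrium is played as in \cite{KS}. Thus Player $i$ takes the processes $v_{i+1},\dots,v_N$ as given and minimizes $J_i$ over $\mathcal V_i$, anticipating the responses of the lower players. His filtration is not enlarged by realized controls or states. We show below that this equilibrium exists and is unique, and we write $J_i(\mathcal A)$ for its costs.

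In the first stage the players choose their rows simultaneously. We call $\mathcal A$ an {\it information equilibrium} if no Player $i$ can lower $J_i(\mathcal A)$ by changing row $i$. Only pure choices are considered. We call $\mathcal A$ a {\it staircase} if $a_{1j}\leq a_{2j}\leq\dots\leq a_{Nj}=1$ for all $j$, that is, if
\begin{equation*}
\mathcal G^1_t\subseteq\mathcal G^2_t\subseteq\dots\subseteq\mathcal G^N_t=\mathcal F_t.
\end{equation*}
A noise $W_j$ is {\it relevant} if some $J_i(\mathcal A)$ depends on column $j$. The column of an irrelevant noise is of course arbitrary. We use the following assumptions.

\medskip
\noindent{\bf (H1)} $C_1=\dots=C_d=0$, the noises $W_1,\dots,W_d$ are relevant, and
\begin{equation*}
B_i=B,\quad Q_i=Q,\quad G_i=G,\quad R_i=R/\kappa_i,\qquad i=1,\dots,N,
\end{equation*}
for constants $\kappa_i>0$, called the {\it strengths}.

\medskip
\noindent{\bf (H2)} $\kappa_1\geq\kappa_2\geq\dots\geq\kappa_{N-1}$, and if $N\geq4$ then $\kappa_N\leq4\kappa_{N-1}$.

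\begin{remark}
The public noise may be multiplicative. Proportional players, with $B_i=\beta_iB$, $(Q_i,G_i)=q_i(Q,G)$ and $R_i=\tau_iR$ for constants $\beta_i\neq0$ and $q_i,\tau_i>0$, take the form in (H1) after $v_i$ and $J_i$ are rescaled. Their strengths are $\kappa_i=q_i\beta_i^2/\tau_i$. Note that (H2) makes effort cheapest for the lowest of Players $1,\dots,N-1$, who will nevertheless know least.
\end{remark}

\section{Equilibrium information structures}

We first solve the second stage. We then study the lowest observer of a noise and a player of higher rank, in turn. The last two subsections treat identical players and three levels. We write
\begin{equation*}
S_j\triangleq\{i:a_{ij}=1\}
\end{equation*}
for the set of observers of $W_j$.

\subsection{Problem of the second stage}

We use the standard Hilbert space form of an LQ Stackelberg game (see, for example, \cite{FJL}). We track the inverse of the lower players' response, in the spirit of Hinnosaar's treatment of sequential contests \cite{Hin}.

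Identify the state with the element $(x(\cdot),x(T))$ of $\mathbb H\triangleq L^2_{\mathcal F}(0,T;\mathbb R^n)\times L^2(\Omega,\mathcal F_T;\mathbb R^n)$. Then
\begin{equation*}
x=\xi+\sum_{i=1}^NL_iv_i,\qquad 2J_i=\langle M_ix,x\rangle+\langle R_iv_i,v_i\rangle,
\end{equation*}
where $\xi$ is the uncontrolled state, $L_i:L^2_{\mathcal F}(0,T;\mathbb R^\ell)\to\mathbb H$ is bounded, and $M_i={\rm diag}(Q_i,G_i)$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal V_i$, which commutes with $R_i$. Writing $D^{-*}=(D^{-1})^*$, set
\begin{equation}\label{rec}
K_i\triangleq L_iR_i^{-1}\Pi_iL_i^*\geq0,\qquad D_0\triangleq I,\qquad D_i\triangleq D_{i-1}+K_iD_{i-1}^{-*}M_i.
\end{equation}

Suppose that $D_{i-1}$ is invertible and that the responses of Players $1,\dots,i-1$ produce the state $x=D_{i-1}^{-1}(\xi+\sum_{k\geq i}L_kv_k)$. This holds for $i=1$. The cost of Player $i$ is then uniformly convex in $v_i$, and its unique minimizer is characterized by
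\begin{equation*}
v_i=-R_i^{-1}\Pi_iL_i^*D_{i-1}^{-*}M_ix.
\end{equation*}
Substitution gives $D_ix=\xi+\sum_{k>i}L_kv_k$. Moreover $D_i=D_{i-1}(I+PM_i)$ with $P=D_{i-1}^{-1}K_iD_{i-1}^{-*}\geq0$, and $I+PM_i$ is invertible because $I+M_i^{1/2}PM_i^{1/2}$ is. By induction, the Stackelberg equilibrium exists, is unique, and has the state $x^*=D_N^{-1}\xi$. By the usual estimates for linear stochastic equations, $\xi$ and $L_i$ depend continuously in norm on the data, taken with the supremum norm. Hence so does $J_i(\mathcal A)$.

If all $M_i$ equal $M$, we replace $x,\xi,L_i$ by $M^{1/2}x,M^{1/2}\xi,M^{1/2}L_i$. We may then take $M_i=I$ in (\ref{rec}), and
\begin{equation}\label{costop}
2J_i(\mathcal A)=\|x^*\|^2+\big\langle K_iD_{i-1}^{-*}x^*,D_{i-1}^{-*}x^*\big\rangle.
\end{equation}

Now assume (H1). Then $L_i=L$, and we put $K\triangleq LR^{-1}L^*$. For $I\subseteq\{1,\dots,d\}$, let $\mathbb E_I$ be the conditional expectation given the whole paths of $W_0$ and of $W_j$, $j\in I$. By independence, $\mathbb E_I$ preserves adaptedness, and $\Pi_i=\mathbb E_{\{j:a_{ij}=1\}}$ on adapted processes. The spaces
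\begin{equation*}
\mathbb H_0\triangleq\mathbb E_\emptyset\mathbb H,\qquad \mathbb H_j\triangleq(\mathbb E_{\{j\}}-\mathbb E_\emptyset)\mathbb H,\quad j=1,\dots,d,
\end{equation*}
are mutually orthogonal. On $\mathbb H_j$, $j\geq1$, the operator $\mathbb E_I$ is the identity if $j\in I$ and is zero otherwise.

Let $d\Phi=A\Phi\,dt+C_0\Phi\,dW_0$, with $\Phi(0)$ the identity matrix. A control $v$ adds $\Phi(t)\int_0^t\Phi^{-1}Bv\,ds$ to the state. Since $\Phi$ depends only on $W_0$, we have $\mathbb E_IL=L\mathbb E_I$. So $K$ commutes with every $\mathbb E_I$, each $\mathbb H_j$ reduces $K$, and
\begin{equation*}
K_i=\kappa_iK\ \mbox{ on }\mathbb H_0,\qquad K_i=a_{ij}\kappa_iK\ \mbox{ on }\mathbb H_j,\quad j\geq1.
\end{equation*}
The noise $W_j$, $j\geq1$, adds $\Phi(t)\int_0^t\Phi^{-1}\sigma_jdW_j$ to the state. Hence $\xi=\sum_{j=0}^d\xi_j$ with $\xi_j\in\mathbb H_j$.

For $S\subseteq\{1,\dots,N\}$ and $\lambda\geq0$, define
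\begin{equation}\label{scalar}
r_0\triangleq1,\qquad r_i\triangleq r_{i-1}+1_{\{i\in S\}}\frac{\kappa_i\lambda}{r_{i-1}},\qquad
c_i(S;\lambda)\triangleq\frac{1+1_{\{i\in S\}}\kappa_i\lambda/r_{i-1}^2}{r_N^2}.
\end{equation}
By (\ref{rec}), $D_i=r_i(K)$ on $\mathbb H_j$, with $S=S_j$. Let $\mu_j$ be one half of the spectral measure of $K$ at the vector $\xi_j$, restricted to $(0,\infty)$. Then (\ref{costop}) gives
\begin{equation}\label{spectral}
J_i(\mathcal A)=J_i^0+\sum_{j=1}^d\int c_i(S_j;\lambda)\,\mu_j(d\lambda).
\end{equation}
The term $J_i^0$ comes from $\mathbb H_0$ and from the kernel of $K$, and does not depend on $\mathcal A$.

Define the {\it gain} and the {\it value} of observing a noise by
\begin{equation*}
g_i(S;\lambda)\triangleq c_i(S\setminus\{i\};\lambda)-c_i(S\cup\{i\};\lambda),\qquad V_i^j(S)\triangleq\int g_i(S;\lambda)\,\mu_j(d\lambda).
\end{equation*}
For the top player,
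\begin{equation}\label{top}
g_N(S;\lambda)=\frac1{r_{N-1}^2}-\frac1{r_{N-1}^2+\kappa_N\lambda}>0,\qquad\lambda>0.
\end{equation}
So $W_j$ is relevant exactly when $\mu_j\neq0$. Borrowing the term from cartel theory \cite{AJGW}, we call $S$ {\it stable} for $W_j$ if $V_i^j(S)\geq0$ for $i\in S$ and $V_i^j(S)\leq0$ for $i\notin S$. Since (\ref{spectral}) is a sum over columns, we have proved the following theorem.

\begin{theorem}\label{second}
For every $\mathcal A$, the second stage has a unique Stackelberg equilibrium, whose costs are continuous in the data. Under (H1), these costs are given by (\ref{spectral}), where the $\mu_j$ are nonzero finite measures with bounded support that do not depend on $\mathcal A$, $N$ or the strengths. In that case $\mathcal A$ is an information equilibrium if and only if each $S_j$ is stable for $W_j$, and every stable set contains $N$.
\end{theorem}

\begin{remark}\label{model}
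Consider the scalar game
\begin{equation}\label{toy}
dx=\sum_{i=1}^Nv_i\,dt+\sum_{j=1}^d\sigma_jdW_j,\quad x(0)=0,\qquad
J_i=\frac12\mathbb E\Big[\int_0^T\frac{v_i^2}{\kappa_i}dt+x(T)^2\Big].
\end{equation}
Here $K\zeta=\int_0^T\mathbb E[\zeta|\mathcal F_t]dt$, so $K\int_0^T\phi(t)dW_j=\int_0^T(T-t)\phi(t)dW_j$. Hence
\begin{equation*}
\mu_j(d\lambda)=\tfrac12\sigma_j(T-\lambda)^2d\lambda,\qquad 0<\lambda<T.
\end{equation*}
The gains are continuous in $\lambda$. So if finitely many strict inequalities between values hold for a finite positive combination of point masses in $(0,\infty)$, they also hold in a game (\ref{toy}). It suffices to spread each mass over a short interval.
\end{remark}

\subsection{Problem of the lowest observer}

Consider a player with no observer below him and $m\geq1$ observers above him. Only the products $\kappa_i\lambda$ enter (\ref{scalar}), so we normalize his strength to $1$. Let $\gamma_1,\dots,\gamma_m$ be the strengths of the observers above him, in ascending order of rank. We assume
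\begin{equation}\label{four}
\gamma_k\leq4\gamma_1,\qquad k=1,\dots,m.
\end{equation}
Set $\varphi_\gamma(r)\triangleq r+\gamma\lambda/r$ and $F\triangleq\varphi_{\gamma_m}\circ\dots\circ\varphi_{\gamma_1}$. For $z\geq0$, define
\begin{equation*}
z_1\triangleq z,\qquad u_k\triangleq\gamma_kz_k,\qquad z_{k+1}\triangleq\frac{z_k}{(1+u_k)^2},\qquad Y(z)\triangleq\prod_{k=1}^m(1+u_k)^2.
\end{equation*}
Then $F(r)^2=r^2Y(\lambda/r^2)$ and $z_{m+1}=z/Y(z)$. By the chain rule,
\begin{equation*}
e(z)\triangleq1-\frac{zY'(z)}{Y(z)}=\frac{d\log z_{m+1}}{d\log z}=\prod_{k=1}^mp_k,\qquad p_k\triangleq\frac{1-u_k}{1+u_k}.
\end{equation*}
We claim that, for $z>0$,
\begin{equation}\label{est}
|e|<1,\qquad eY\leq1,\qquad |e|(1-|e|)\leq-ze'\leq\tfrac12(1-e^2).
\end{equation}

The first bound is clear. For $k\geq2$ we have $z_k\leq z_2\leq1/(4\gamma_1)$, so (\ref{four}) gives $u_k\leq1$ and $0\leq p_k<1$. Hence $eY=\prod_k(1-u_k^2)\leq1$.

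For the last two bounds, regard $e_k\triangleq p_k\cdots p_m$ as a function of $z_k$, and let $\omega_k\triangleq-z_k\,de_k/dz_k$, with $e_{m+1}=1$ and $\omega_{m+1}=0$. Then $0\leq e_{k+1}\leq1$ for $k\geq1$, and
\begin{equation*}
\omega_k=\tfrac12(1-p_k^2)e_{k+1}+p_k^2\omega_{k+1}.
\end{equation*}
If $e_{k+1}(1-e_{k+1})\leq\omega_{k+1}\leq\frac12(1-e_{k+1}^2)$, it follows that
\begin{equation*}
|e_k|-e_k^2\leq\tfrac12(1+p_k^2)e_{k+1}-e_k^2\leq\omega_k\leq\tfrac12(1-p_k^2)+\tfrac12p_k^2(1-e_{k+1}^2)=\tfrac12(1-e_k^2).
\end{equation*}
Backward induction proves (\ref{est}). In particular $e$ is nonincreasing. Being a nonconstant rational function, it is strictly decreasing.

Fix $\lambda>0$ and set
\begin{equation*}
\rho\triangleq1+\lambda,\qquad\bar\lambda\triangleq\frac\lambda{\rho^2},\qquad
\theta\triangleq\frac{1-\lambda}{1+\lambda}=\frac{d\log\bar\lambda}{d\log\lambda},
\end{equation*}
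\begin{equation*}
h(r)\triangleq\frac{F(r)^2}r=rY(\lambda/r^2),\qquad s(r)\triangleq\frac{rh'(r)}{h(r)}=2e(\lambda/r^2)-1.
\end{equation*}
The function $s$ is strictly increasing, and $s<1$. By (\ref{scalar}), the gain of our player is
\begin{equation}\label{f}
f(\lambda)\triangleq\frac1{h(1)}-\frac1{h(\rho)}.
\end{equation}
It has the sign of
\begin{equation*}
w(\lambda)\triangleq\log\frac{h(\rho)}{h(1)}=\log\rho+\log Y(\bar\lambda)-\log Y(\lambda).
\end{equation*}
As $\lambda\to0$, we have $w=\lambda+O(\lambda^2)$. As $\lambda\to\infty$, we have $Y(\bar\lambda)\to1$ and $Y(\lambda)\geq(1+\gamma_1\lambda)^2$, so $w\to-\infty$. Since $2\lambda/\rho=1-\theta$, differentiation gives
\begin{equation*}
2\lambda w'(\lambda)=s(1)-\theta s(\rho).
\end{equation*}

Let $w(\lambda)=0$. Then $\int_1^\rho s(r)dr/r=0$, so $s(1)<0<s(\rho)$. If $\lambda\leq1$, then $\theta\geq0$ and $w'(\lambda)<0$. If $\lambda>1$, we use $Y(\lambda)=\rho Y(\bar\lambda)>\rho$. By (\ref{est}), this gives $e(\lambda)<1/\rho$, that is, $s(1)<\theta$. Also $\theta<\theta s(\rho)$, because $\theta<0$ and $s(\rho)<1$. So again $w'(\lambda)<0$. Thus $w$ crosses zero downwards at each of its positive zeros, and we obtain the following theorem.

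\begin{theorem}\label{cross}
Under (\ref{four}), there is $\lambda^*\in(0,\infty)$ such that the gain (\ref{f}) is positive on $(0,\lambda^*)$ and negative on $(\lambda^*,\infty)$.
\end{theorem}

\subsection{Problem of a player of higher rank}

Keep the setting of Section 3.2 and let the lowest player observe. Insert a player of strength $\beta\leq1$ directly above him and below the other observers. With $u\triangleq\beta\bar\lambda\leq\lambda$, the gain of the new player is
\begin{equation}\label{ft}
\tilde f(\lambda)\triangleq\frac1\rho\Big[\frac1{h(\rho)}-\frac1{h(\rho(1+u))}\Big].
\end{equation}
We compare $\tilde f$ with $f$ in two steps, and then move the new player to his true rank.

\medskip
{\it Step 1. A pointwise comparison.} Set
\begin{equation*}
X\triangleq\frac1\lambda\Big[1-\frac{h(1)}{h(\rho)}\Big],\qquad
\tilde X\triangleq\frac1u\Big[1-\frac{h(\rho)}{h(\rho(1+u))}\Big].
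\end{equation*}
We show that $\tilde X>X$. Let $s_0\triangleq s(\rho)$ and $\psi(t)\triangleq[1-(1+t)^{-s_0}]/t$. Since $s$ is strictly increasing,
\begin{equation*}
X<\psi(\lambda),\qquad\tilde X>\psi(u).
\end{equation*}
If $s_0\notin(-1,0)$, then $(1+t)^{-s_0}$ is convex in $t$. So $\psi$ is nonincreasing, and $\tilde X>X$.

If $s_0\in(-1,0)$, then $(1+t)^{-s_0}$ is concave, so $\psi(u)\geq s_0$. It remains to show that $X\leq s_0$. With $z=\lambda/r^2$,
\begin{equation*}
\frac{(r^2h')'}{h}=s+s^2+rs'=2e(z)\big(2e(z)-1\big)-4ze'(z).
\end{equation*}
If $e(z)\leq0$, this is a sum of two nonnegative terms. If $e(z)>0$, it is at least $2e(z)$ by (\ref{est}). Hence $r^2h'(r)$ is nondecreasing, and
\begin{equation*}
h(\rho)-h(1)\leq\rho^2h'(\rho)\int_1^\rho\frac{dr}{r^2}=\lambda s_0h(\rho).
\end{equation*}
This says that $X\leq s_0$.

Now $f=\lambda X/h(1)$ and $\tilde f=\beta\lambda\tilde X/(\rho^3h(\rho))$. Therefore
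\begin{equation}\label{point}
\tilde f(\lambda)>q(\lambda)f(\lambda),\qquad q(\lambda)\triangleq\frac{\beta Y(\lambda)}{\rho^4Y(\bar\lambda)}>0.
\end{equation}

{\it Step 2. A factor independent of $\lambda$.} We compute
\begin{equation*}
\frac{\lambda q'(\lambda)}{q(\lambda)}=\theta\big(1+e(\bar\lambda)\big)-\big(1+e(\lambda)\big).
\end{equation*}
By (\ref{est}), $-ze'\leq\frac12(1-e^2)\leq1+e$, so $z(1+e(z))$ is nondecreasing. Since $\theta=(1-\lambda^2)/\rho^2$, we get
\begin{equation*}
1+e(\lambda)\geq\rho^{-2}\big(1+e(\bar\lambda)\big)>\theta\big(1+e(\bar\lambda)\big).
\end{equation*}
Thus $q$ is decreasing. By Theorem \ref{cross}, $q(\lambda)-q(\lambda^*)$ and $f(\lambda)$ have the same sign. So (\ref{point}) gives
\begin{equation}\label{key}
\tilde f(\lambda)>q(\lambda^*)f(\lambda)\qquad\mbox{for all }\lambda>0.
\end{equation}

{\it Step 3. Moving up the hierarchy.} Assume (H2). Let $N\in S$ and $i=\min S$, and let $k\notin S$ with $i<k<N$. Normalize $\kappa_i=1$, so that $\beta\triangleq\kappa_k\leq1$. The observers $S\setminus\{i\}$ satisfy (\ref{four}). This is trivial if $N$ is the only one. Otherwise $N\geq4$, and it follows from (H2). Thus $g_i(S;\lambda)=f(\lambda)$. We claim that $g_k(S;\lambda)\geq\tilde f(\lambda)$.

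Start with Player $k$ directly above Player $i$, and move him to his true rank by passing the observers between $i$ and $k$ one at a time. His cost when he does not observe is unchanged. When he observes, it is $(1+\beta\lambda/r^2)/r_N^2$, where $r$ is the value of the recursion (\ref{scalar}) just below him. Each move increases $r$, so it is enough to show that it does not decrease $r_N$.

Suppose that he passes an observer of strength $\gamma$. Then $N\geq4$. By (H2), $\gamma\geq\beta$, and all observers above the pair have strength at most $4\gamma$. With $\alpha_1=\beta\lambda/r^2$ and $\alpha_2=\gamma\lambda/r^2$,
\begin{equation*}
\varphi_\beta(\varphi_\gamma(r))-\varphi_\gamma(\varphi_\beta(r))=\frac{r\alpha_1\alpha_2(\alpha_2-\alpha_1)}{(1+\alpha_1)(1+\alpha_2)}\geq0.
\end{equation*}
Both compositions take values in $[2\sqrt{\gamma\lambda},\infty)$. Each $\varphi_{\gamma'}$ with $\gamma'\leq4\gamma$ is increasing on this interval and maps it into itself. So $r_N$ does not decrease, and the claim follows.

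\medskip
By (\ref{key}), we now have $g_k(S;\lambda)>c\,g_i(S;\lambda)$ for all $\lambda>0$, where $c=q(\lambda^*)$. Integrating against $\mu_j\neq0$ gives $V_k^j(S)>c\,V_i^j(S)$. This is incompatible with $V_i^j(S)\geq0\geq V_k^j(S)$, so a stable set has no gap. Together with Theorem \ref{second}, this proves our main result.

\begin{theorem}\label{main}
Let (H1) and (H2) hold. If $N\in S$, $i=\min S$ and $i<k\notin S$, then
\begin{equation*}
V_k^j(S)>c\,V_i^j(S),\qquad j=1,\dots,d,
\end{equation*}
with a constant $c>0$ that depends only on $S$, $k$ and the strengths. Consequently, every information equilibrium is a staircase.
\end{theorem}

\begin{remark}
For a single $\lambda$, the monotonicity of $s$ already shows that $f\geq0$ implies $\tilde f>0$. Such sign implications are in general lost under integration (see \cite{QS}), which is why (\ref{key}) is needed. Pairing a monotone weight with a function that changes sign once, as in Step 2, is a classical device (see, for example, \cite{Per}).
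\end{remark}

\subsection{Problem with identical players}

Assume (H1) with all $\kappa_i=1$, so that (H2) holds. After $m$ observers, the square of the recursion (\ref{scalar}) equals $y_m$, where
\begin{equation*}
y_0=1,\qquad y_m=y_{m-1}+2\lambda+\lambda^2/y_{m-1}.
\end{equation*}
If there are $m$ observers, then $c_i=1/y_m$ for a non-observer, and $c_i=(1+\lambda/y_{p-1})/y_m$ for the $p$th observer from below. So the lowest observer has the smallest gain, namely
\begin{equation}\label{fm}
f_m(\lambda)\triangleq\frac1{y_{m-1}}-\frac{1+\lambda}{y_m}=\frac\lambda{y_m}\Big[\frac2{y_{m-1}}+\frac\lambda{y_{m-1}^2}-1\Big].
\end{equation}
A non-observer below all the observers has the gain $f_{m+1}$. Set $\Gamma_m^j\triangleq\int f_m\,d\mu_j$. By Theorem \ref{main}, the stable sets for $W_j$ are exactly the sets $\{N-m+1,\dots,N\}$, $1\leq m\leq N$, such that
\begin{equation}\label{size}
\Gamma_m^j\geq0,\qquad\mbox{and}\qquad m=N\ \mbox{ or }\ \Gamma_{m+1}^j\leq0.
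\end{equation}
Since $\Gamma_1^j>0$, there is a largest $m\leq N$ with $\Gamma_m^j\geq0$, and it satisfies (\ref{size}).

Next, $y_m\geq1+2m\lambda$ and $y_m/m\to2\lambda$ for $\lambda>0$. By (\ref{fm}), $|mf_m|\leq(1+\lambda)/2$ and $mf_m\to-1/2$. Dominated convergence gives
\begin{equation*}
\lim_{m\to\infty}m\Gamma_m^j=-\tfrac12\mu_j((0,\infty))<0.
\end{equation*}
So there is $\bar m$, independent of $N$, with $\Gamma_m^j<0$ for all $j$ and all $m>\bar m$. In an equilibrium we therefore have $J_i-J_i^0\geq\sum_j\int y_{\bar m}^{-1}d\mu_j>0$. If instead all $a_{ij}=1$, then
\begin{equation*}
J_i-J_i^0\leq\sum_{j=1}^d\int\frac{1+\lambda}{1+2N\lambda}\,\mu_j(d\lambda)\longrightarrow0\qquad(N\to\infty).
\end{equation*}
We have proved the following theorem.

\begin{theorem}\label{ident}
Let (H1) hold with all $\kappa_i=1$. An information equilibrium exists. The equilibria are exactly the staircases in which each $m=|S_j|$ satisfies (\ref{size}). For fixed coefficients, there is $\bar m$ independent of $N$ such that, in every equilibrium, nobody below the top $\bar m$ players observes an optional noise. For all large $N$, every player pays strictly more in every equilibrium than under full information.
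\end{theorem}

We now show that every staircase occurs. For $m\geq2$, Theorem \ref{cross} shows that $f_m$ changes sign once, at some $\lambda_m$. The bracket in (\ref{fm}) is strictly decreasing in $m$, so $\lambda_2>\lambda_3>\cdots$. Evaluating this bracket gives
\begin{equation}\label{numbers}
\tfrac14<\lambda_3<\tfrac3{10},\qquad\tfrac25<\lambda_2<\tfrac12.
\end{equation}
Fix $N$, put $\lambda_1\triangleq1$, and replace $\lambda_{N+1}$ by $0$. Let a staircase have the column sums $m_j$. In the game (\ref{toy}) with $T=1$, choose $\sigma_j$ so that $\mu_j$ is nonzero and concentrated on $(\lambda_{m_j+1},\lambda_{m_j})$. Then $\Gamma_m^j>0$ for $m\leq m_j$, and $\Gamma_m^j<0$ for $m_j<m\leq N$.

By Theorem \ref{ident}, the given staircase is the only equilibrium, and every deviation from it is strictly harmful. At every other matrix, some deviation is strictly profitable. These are finitely many strict inequalities, so they persist under small changes of the data by Theorem \ref{second}. This gives the following theorem.

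\begin{theorem}\label{real}
Every $N\times d$ staircase is the unique information equilibrium of a scalar game (\ref{toy}) with identical players. It remains so under all sufficiently small perturbations of the data of (\ref{state})--(\ref{cost}) in the supremum norm, including those that violate (H1) or (H2).
\end{theorem}

\begin{remark}
In Example \ref{ex}, the measures $\mu_1,\mu_2,\mu_3$ are uniform on $[0.5,1]$, $[0.3,0.4]$ and $[0,0.25]$. By (\ref{numbers}), the three noises have one, two and three observers. This is the matrix (\ref{KSmatrix}).
\end{remark}

Suppose finally that the rows are chosen one at a time, in the order $1,\dots,N$ or in the order $N,\dots,1$. Each player sees the earlier rows and, among his optimal rows, takes one with the fewest ones. By (\ref{spectral}), backward induction then proceeds column by column, and a player observes a noise exactly when this is strictly better for him.

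Fix a column. Call $(p,c)$ the subgame in which $p$ players have yet to choose and $c$ earlier players observe. In either order, the cost of an observer depends only on the numbers of observers who choose before and after him. It strictly exceeds the cost of a non-observer facing the same total number of observers. We claim, by induction on $p$, that the new observers in $(p,c)$ are the last $\nu(p,c)$ players to choose, for some number $\nu(p,c)$.

This is clear if $p\leq1$, if the first player declines, or if he observes and $\nu(p-1,c+1)=p-1$. Suppose that he observes and $\nu\triangleq\nu(p-1,c+1)<p-1$. The second player then declines, so $\nu(p-2,c+1)=\nu$. Consider the subgame $(p-1,c)$, which the first player could have reached by declining. If the second player observes there, the total is again $c+1+\nu$, and the first player would have done strictly better by declining. If the second player declines there, the two players have the same cost of observing and the same cost of declining, yet they choose differently. Both cases are contradictory, which proves the claim. By (\ref{top}), the last player observes if nobody else has. We obtain the following theorem.

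\begin{theorem}\label{seq}
Let (H1) hold with all $\kappa_i=1$, and let the rows be chosen sequentially with the above rule for ties. In the order $1,\dots,N$, the outcome is a staircase. In the order $N,\dots,1$, it satisfies $\mathcal G^N_t\subseteq\dots\subseteq\mathcal G^1_t=\mathcal F_t$.
\end{theorem}

\subsection{Problem with three levels}

We return to simultaneous choice and take $N=3$. Then (H2) says only that $\kappa_2\leq\kappa_1$. We show that this inequality is needed.

After rescaling $R$, let $\kappa_1=1$, $\kappa_2=\beta>1$ and $\kappa_3=\gamma$. At $S=\{1,3\}$, the gains of Players 1 and 2 are (\ref{f}) and (\ref{ft}), with $h(r)=(r^2+\gamma\lambda)^2/r^3$. Fix $\lambda>0$ with $(1+\lambda)^2<\beta$, so that $u>\lambda$. As $\gamma\to\infty$,
\begin{equation*}
(\gamma\lambda)^2f(\lambda)\to-\lambda(3+3\lambda+\lambda^2),\qquad
(\gamma\lambda)^2\tilde f(\lambda)\to-\beta\lambda(3+3u+u^2).
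\end{equation*}
We can therefore fix a large $\gamma$ and a number $\tau$ with $0<-f(\lambda)<\tau<-\tilde f(\lambda)/\beta$. As $\eta\downarrow0$, we have $f(\eta)/\eta\to1$ and $\tilde f(\eta)/\eta\to\beta$. So for small $\eta$, the measure $\mu=\delta_\lambda+(\tau/\eta)\delta_\eta$ satisfies
\begin{equation*}
\int f\,d\mu>0>\int\tilde f\,d\mu.
\end{equation*}
By (\ref{top}) and Remark \ref{model}, the set $\{1,3\}$ is stable in some game (\ref{toy}). With Theorem \ref{main}, this gives the following theorem.

\begin{theorem}\label{sharp}
Let $N=3$ and fix $\kappa_1,\kappa_2>0$. All information equilibria are staircases, for every $\kappa_3>0$ and all data satisfying (H1), if and only if $\kappa_2\leq\kappa_1$.
\end{theorem}

\begin{remark}\label{none}
With unequal strengths, (H1) and (H2) do not guarantee that a pure equilibrium exists. Take $(\kappa_1,\kappa_2,\kappa_3)=(2,1,1)$. At $\lambda=1/2$,
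\begin{equation*}
g_1(\{3\})=\tfrac4{81}>0,\qquad g_2(\{2,3\})=-\tfrac2{1089}<0,\qquad g_1(\{1,2,3\})=\tfrac{36}{121}-\tfrac{2592}{7921}<0.
\end{equation*}
If $\mu_j$ is concentrated near $1/2$, none of the three sets allowed by Theorem \ref{main} is stable.
\end{remark}

It remains to examine additivity. Take three identical players with scalar controls, $d=1$ and $T=3$. Let $\mathbf 1=(1,1)^\top$ and $\mathbf k=(0,1)^\top$. The state $(z,y)\in\mathbb R\times\mathbb R^2$ starts at zero and satisfies
\begin{equation}\label{counter}
\left\{\begin{aligned}
dz&=\sqrt2\,1_{[0,1)}(t)\,(v_1+v_2+v_3)dt,\\
dy&=\sqrt\varepsilon\,1_{[2,3]}(t)\,(v_1+v_2+v_3)\mathbf 1\,dt+1_{[1,2)}(t)\,(z\mathbf k+\sigma)dW_1,
\end{aligned}\right.
\end{equation}
where $\varepsilon>0$ and $\sigma=(1,-(139/33)^2)^\top$. The costs are $J_i=\frac12\mathbb E[\int_0^3v_i^2dt+|y(3)|^2]$. With $\zeta\triangleq W_1(2)-W_1(1)$, we have
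\begin{equation*}
y(3)=\sigma\zeta+\sum_{i=1}^3Lv_i,\qquad Lv=\sqrt2\,\mathbf k\,\zeta\int_0^1v\,dt+\sqrt\varepsilon\,\mathbf 1\int_2^3v\,dt.
\end{equation*}
For $a\in\mathbb R^2$, the process $L^*(a\zeta)$ equals $\sqrt2\,\mathbf k^\top a$ on $[0,1)$, zero on $[1,2)$, and $\sqrt\varepsilon\,\mathbf 1^\top a\,\zeta$ on $[2,3]$. The projection $\Pi_i$ keeps the first part and multiplies the last by $a_{i1}$. Hence the space $\mathbb R^2\zeta$ reduces every $K_i$, and on it
\begin{equation*}
K_i=\bar K+\varepsilon_i\mathbf 1\mathbf 1^\top,\qquad\bar K\triangleq{\rm diag}(0,2),\qquad\varepsilon_i\triangleq\varepsilon a_{i1}.
\end{equation*}

So (\ref{rec}) and (\ref{costop}) are formulas for $2\times2$ matrices, smooth in $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ near zero. At zero,
\begin{equation*}
D_1={\rm diag}(1,3),\quad D_2={\rm diag}(1,\tfrac{11}3),\quad D_3={\rm diag}(1,\tfrac{139}{33}),\quad x^*=(1,-\tfrac{139}{33})^\top.
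\end{equation*}
Let a dot denote $\partial/\partial\varepsilon_i$ at zero. Then $\dot D_i=\mathbf 1\mathbf 1^\top D_{i-1}^{-1}$, and $\dot D_{k+1}=\dot D_k-\bar KD_k^{-1}\dot D_k^\top D_k^{-1}$ for $k\geq i$. For $i=1,2,3$ respectively, this gives
\begin{equation*}
\dot D_3=\begin{pmatrix}1&1\\-\frac7{33}&\frac{721}{1089}\end{pmatrix},\qquad
\begin{pmatrix}1&\frac13\\[2pt]\frac9{11}&\frac{103}{363}\end{pmatrix},\qquad
\begin{pmatrix}1&\frac3{11}\\[2pt]1&\frac3{11}\end{pmatrix}.
\end{equation*}
Differentiating (\ref{costop}), we find
\begin{equation*}
-2\dot J_i=2\big\langle D_iD_{i-1}^{-1}D_3^{-1}x^*,\dot D_3x^*\big\rangle-\big(\mathbf 1^\top D_{i-1}^{-1}x^*\big)^2.
\end{equation*}
For $i=1,2,3$, the right side equals
\begin{equation*}
\frac{5044}{3993},\qquad-\frac{488}{9801},\qquad\frac{324}{14641}.
\end{equation*}
By observing $W_1$, Player $i$ lowers his cost by $-\varepsilon\dot J_i+O(\varepsilon^2)$, whatever the others choose. So for small $\varepsilon$, observing is strictly dominant for Players 1 and 3, and declining is strictly dominant for Player 2. This proves the last theorem.

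\begin{theorem}\label{mult}
For all small $\varepsilon>0$, the game (\ref{counter}), with three identical players and one multiplicative optional noise, has the unique information equilibrium $\mathcal A=(1,0,1)^\top$, which is not a staircase.
\end{theorem}

\section{Conclusions and prospects}

We have let the players of a multi-level stochastic LQ Stackelberg game choose the rows of its adjacency matrix. Under (H1) and (H2), the nested filtrations assumed in \cite{KS} are the only possible pure equilibrium outcome of simultaneous choice. For identical players such an outcome exists and every staircase occurs, while choice from the top down gives the reverse nesting.

Several questions remain. We do not know whether the bound $\kappa_N\leq4\kappa_{N-1}$ is needed when $N\geq4$. The example of Theorem \ref{mult} has three state variables, and multiplicative optional noise in a scalar state is open beyond the perturbations of Theorem \ref{real}. Remark \ref{none} also calls for a description of the mixed equilibria.

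\end{document}
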